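# Excess Error Bounds for Linear Fusion of Two Estimates under Unknown Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ajgl and Straka have shown that the assumption of an unknown common noise does not improve the best upper bound of the mean square error matrix in the fusion of two estimates. This paper bounds a different matrix, the excess over the ideal linear fusion that knows the correlation. Unbiased linear rules are considered for two full-state estimates with exactly known, positive definite error matrices. If the two matrices are incomparable and the correlation is completely unknown, the excess has no better bounds than those of Covariance Intersection. Under the common noise assumption, a closed-form one-parameter family of new rules gives bounds that can be smaller by an arbitrarily large factor. The family is optimal for the determinant, matches or improves the bound of every coordinate-free rule, and comes within a factor of two of every excess bound of every linear rule. An example shows that the last factor cannot be replaced by one.

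## I. Introduction

Mean square error matrices are compared in the Loewner order, in which one matrix is greater than or equal to another if their difference is positive semi-definite. Geometrically, the order is the inclusion of the corresponding ellipsoids. If an error matrix depends on an unknown parameter, a guarantee takes the form of one ellipsoid that contains all the admissible ones.

In linear fusion, the unknown parameter is the correlation of the estimation errors. If it were known, an ideal fusion would be available [1]. Covariance Intersection (CI) [2] needs no such knowledge, and its bounds are optimal for two estimates [3]–[5]. Better bounds are available if the errors have known uncorrelated parts [6], or if the estimates share common information, as is assumed by Inverse Covariance Intersection (ICI) [7].

Ajgl and Straka [8] proposed the assumption dual to ICI, namely that each error is the sum of one common noise and an individual noise. They found that the best fused bound is still the CI bound and that it is still attained by the CI weights. It thus seems that the assumption gives no reason to fuse differently.

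However, the common noise passes unchanged through every unbiased linear fusion, including the ideal one. A bound of the total error therefore says little about the quality of the weights. The quality is shown by the excess of the error matrix over the ideal one.

Minimisation of the worst excess is known as the minimax regret approach. Eldar and Merhav [9] and Eldar [10] applied it to estimation with uncertain covariances. They use a scalar regret, and their closed-form solutions assume known eigenvectors. The eigenvectors of the common noise are not known, and its covariance is limited by two matrices at once. Minimax fusion has been studied for the total error [11]. Matrix bounds of the excess do not seem to have been studied either for unknown correlation or for unknown common noise.

The aim of this paper is to find out how close to the ideal fusion a linear rule can be guaranteed to be, and whether the common noise assumption helps in this respect. It does, and it leads to weights that differ in general from those of CI.

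Section II formulates the problem. Section III treats the case of no knowledge, designs the new rules and proves their optimality properties. Section IV gives examples, and Section V summarises the results.

## II. Problem Formulation

Section II-A fixes the notation, Section II-B recalls the results to be used, and Section II-C defines the bounds to be designed.

### A. Linear Fusion and Common Noise

Let $\hat{\mathcal X}_1,\hat{\mathcal X}_2$ be unbiased estimates of $\mathcal X\in\mathbb R^n$. Their errors $e_1,e_2$ have the joint covariance matrix

$$
P=\begin{bmatrix}P_1&P_{12}\\P_{12}^{\mathrm T}&P_2\end{bmatrix}\ge0,
$$

where $P_1,P_2>0$ are known exactly. Denote

$$
\Sigma=P_1+P_2,\qquad \Delta=P_1-P_2 .
$$

The matrices $P_1,P_2$ are incomparable if and only if $\Delta$ is indefinite.

A *weight* is a matrix $W=[W_1,W_2]$ with $W_1+W_2=I$. It gives the estimate $W_1\hat{\mathcal X}_1+W_2\hat{\mathcal X}_2$ with the error matrix $P_F=WPW^{\mathrm T}$. For a fixed $P_{12}$, the Gauss–Markov theorem provides the least of these matrices, the *ideal* matrix $P_F^\star$.

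*No knowledge* means that every $P_{12}$ with $P\ge0$ is admissible. The *common noise* family of [8] is given by

$$
P_{12}=X,\qquad X=X^{\mathrm T},\qquad 0\le X\le P_i,\quad i=1,2. \tag{1}
$$

### B. Existing Results

For $\omega\in[0,1]$, CI uses the bound and the weight

$$
B_\omega=\big(\omega P_1^{-1}+(1-\omega)P_2^{-1}\big)^{-1},\qquad
W^{\mathrm{CI}}=B_\omega\big[\omega P_1^{-1},\,(1-\omega)P_2^{-1}\big]. \tag{2}
$$

With this weight, $P_F\le B_\omega$ holds for every $P_{12}$. In particular, $P_F^\star\le B_\omega$.

Under (1), every weight gives $P_F\ge X$, and the ellipsoids of the admissible $X$ cover the intersection of the ellipsoids of $P_1$ and $P_2$. This is the reason why the bounds (2) cannot be improved [8].

Two results on real quadratic forms will be needed.

*Yuan's lemma* [12]. If the maximum of two quadratic forms is non-negative everywhere, then some convex combination of them is positive semi-definite.

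*Polyak's theorem* [13]. If three quadratic forms on $\mathbb R^p$, $p\ge3$, have a positive definite linear combination, then their joint range is a convex cone in $\mathbb R^3$.

The pseudo-inverse is denoted by $^+$, and $\|v\|_Y^2=v^{\mathrm T}Yv$. For $D\ge0$, $Y>0$ and a matrix $M$ with $M=MD^+D$, it holds

$$
MD^+M^{\mathrm T}\le Y^{-1}\iff M^{\mathrm T}YM\le D, \tag{3}
$$

since both sides state that $Y^{1/2}M(D^+)^{1/2}$ has spectral norm at most one.

### C. Proposed Criterion

A symmetric matrix $R$ is called an *excess bound* of a weight $W$ if

$$
P_F-P_F^\star\le R\qquad\text{for every admissible }P_{12}. \tag{4}
$$

Both matrices on the left are evaluated for the same $P_{12}$. Their difference is the mean square matrix of the difference between the fused estimate and the ideally fused one. The task is to choose $W$ and $R$ so that $R$ is small.

A change of coordinates $T$ maps $P_i$, $P_{12}$, $R$ to $TP_iT^{\mathrm T}$, $TP_{12}T^{\mathrm T}$, $TRT^{\mathrm T}$ and maps $W_i$ to $TW_iT^{-1}$. It preserves (1) and (4). A rule that assigns $(W,R)$ to each pair $(P_1,P_2)$ is called *coordinate-free* if it commutes with all these changes.

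## III. Analysis

Section III-A solves the problem for no knowledge. The remaining parts assume (1). Section III-B converts (4) to a test on quadratic forms. Section III-C designs the rules, Section III-D derives lower bounds valid for all weights, and Section III-E draws the conclusions for the fusion.

### A. No Knowledge of Correlation

**Theorem 1.** *Let $P_1,P_2$ be incomparable and let there be no knowledge of $P_{12}$. Then $R$ is an excess bound of some weight if and only if $R\ge B_\omega$ for some $\omega\in[0,1]$.*

Sufficiency follows from $P_F-P_F^\star\le P_F\le B_\omega$ for the CI weight.

The proof of necessity constructs a noise that is almost common, but that the ideal fusion removes completely. Let $R$ be an excess bound of $W$ and let $x^{\mathrm T}P_i^{-1}x<1$ for $i=1,2$. Choose $t_+,t_-$ with $t_+^{\mathrm T}\Delta t_+>0>t_-^{\mathrm T}\Delta t_-$. These vectors are linearly independent, so there is $h$ with $h^{\mathrm T}t_\pm=1$. Put

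$$
x_1=x+\varepsilon h,\qquad x_2=x,\qquad S_i=P_i-x_ix_i^{\mathrm T}.
$$

For small $\varepsilon>0$, both $S_i$ are positive definite, and the form of $S_1-S_2$ has opposite signs at $t_+$ and $t_-$. Hence, some $t$ on the segment between them fulfils $t^{\mathrm T}S_1t=t^{\mathrm T}S_2t$ and $h^{\mathrm T}t=1$. The vectors $S_i^{1/2}t$ have equal lengths and so differ by an orthogonal map. Therefore, there are factorisations $S_i=L_iL_i^{\mathrm T}$ with $L_1^{\mathrm T}t=L_2^{\mathrm T}t$.

Let a scalar $\xi$ and a vector $\zeta$ have zero means and the identity as their joint covariance. The errors $e_i=x_i\xi+L_i\zeta$ have the covariances $P_i$, and $t^{\mathrm T}(e_1-e_2)=\varepsilon\xi$. The fused error is

$$
\tilde x\xi+(W_1L_1+W_2L_2)\zeta,\qquad \tilde x=x+\varepsilon W_1h .
$$

The weight $W-\varepsilon^{-1}\tilde x\,[t^{\mathrm T},-t^{\mathrm T}]$ removes the first term and keeps the second. Thus $R\ge P_F-P_F^\star\ge\tilde x\tilde x^{\mathrm T}$, and $\varepsilon\to0$ gives $R\ge xx^{\mathrm T}$.

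This holds for all $x$ in the interior of the intersection of the two ellipsoids. Consequently, $R>0$ and $x^{\mathrm T}R^{-1}x\le\max_i x^{\mathrm T}P_i^{-1}x$ for all $x$. Yuan's lemma applied to $P_i^{-1}-R^{-1}$ gives $R^{-1}\le B_\omega^{-1}$ for some $\omega$, q.e.d.

### B. Test of the Bounds

Every weight can be written as

$$
W=\tfrac12\,[\,I-G,\ I+G\,]. \tag{5}
$$

The fused error is then $m-\frac12Gd$, where $m=\frac12(e_1+e_2)$ and $d=e_1-e_2$. Under (1), the covariance of $d$ is $D=\Sigma-2X$. The cross-covariance of $m$ and $d$ is $\frac12\Delta$, which does not depend on $X$. Hence

$$
P_F=\operatorname{cov}(m)-\tfrac14(G\Delta+\Delta G^{\mathrm T})+\tfrac14GDG^{\mathrm T}.
$$

Since $D\pm\Delta\ge0$, it holds $\Delta=\Delta D^+D$. Completion of the square shows that $G=\Delta D^+$ is ideal and that

$$
P_F-P_F^\star=\tfrac14(GD-\Delta)D^+(GD-\Delta)^{\mathrm T}. \tag{6}
$$

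Unless stated otherwise, the rest of the analysis uses the *canonical coordinates* given by the generalised eigenvalue decomposition,

$$
\Sigma=I,\qquad \Delta=\operatorname{diag}(\delta_1,\dots,\delta_n),\qquad |\delta_j|<1. \tag{7}
$$

That is, $2P_1=I+\Delta$ and $2P_2=I-\Delta$. The matrices $C_i=(2P_i)^{-1}-I$ are then

$$
C_1=-\Delta(I+\Delta)^{-1},\qquad C_2=\Delta(I-\Delta)^{-1}.
$$

For $R>0$, put $Y=(4R)^{-1}$ and $K=G-\Delta$. Define three quadratic forms of $a,b\in\mathbb R^n$,

$$
\begin{aligned}
f_0&=\|a\|^2+a^{\mathrm T}b-\|Ka-\Delta b\|_Y^2,\\
f_i&=a^{\mathrm T}b-b^{\mathrm T}C_ib,\qquad i=1,2 .
\end{aligned} \tag{8}
$$

**Lemma.** *Under (1), a matrix $R>0$ is an excess bound of the weight (5) if and only if $f_0\ge0$ whenever $f_1\ge0$ and $f_2\ge0$.*

The proof replaces the unknown matrix by quadratic constraints on its input and output, as is usual in robust control. By (3) and (6), condition (4) means that $\|(GD-\Delta)y\|_Y^2\le y^{\mathrm T}Dy$ for all $y$ and all admissible $X$. Put $b=2Xy$ and $a=y-b=Dy$. Then

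$$
(GD-\Delta)y=Ka-\Delta b,\qquad y^{\mathrm T}Dy=\|a\|^2+a^{\mathrm T}b,
$$

so the inequality reads $f_0\ge0$.

It remains to identify the pairs $(a,b)$ that occur. With $y=a+b$, it holds $f_i=b^{\mathrm T}y-b^{\mathrm T}(2P_i)^{-1}b$. An admissible $X$ fulfils $XP_i^{-1}X\le X$, which gives $f_i\ge0$.

Conversely, let $f_1,f_2\ge0$. If $b=0$, take $X=0$. Otherwise $b^{\mathrm T}y>0$, and the matrix $2X=bb^{\mathrm T}/(b^{\mathrm T}y)$ maps $y$ to $b$. For this matrix, $X\le P_i$ is equivalent to $f_i\ge0$, q.e.d.

### C. Upper Bounds

For $\omega\in[0,1]$, let $C(\omega)=\omega C_1+(1-\omega)C_2$. This matrix is diagonal with the elements

$$
c_j=\frac{\delta_j(\delta_j+1-2\omega)}{1-\delta_j^2}. \tag{9}
$$

Let $\Omega$ be the set of $\omega\in[0,1]$ such that $c_j>0$ whenever $\delta_j\ne0$. It is an interval containing $\frac12$. For $\omega\in\Omega$, put

$$
c=\min_jc_j,\qquad k=\big(\sqrt{1+c}+\sqrt c\,\big)^2,\qquad \theta=\frac{k-1}{2k}. \tag{10}
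$$

The number $k$ is the largest root of $(k-1)^2=4kc$. If $\Delta$ is singular, then $c=0$, $k=1$ and $\theta=0$. The proposed family is

$$
G_\omega=\Delta+\theta\,\Delta C(\omega)^+,\qquad
R_\omega=\frac1{4k}\,\Delta C(\omega)^+\Delta . \tag{11}
$$

**Theorem 2.** *Under (1), the matrix $R_\omega$ is an excess bound of the weight given by $G_\omega$ for every $\omega\in\Omega$.*

The proof uses the following identity, which holds for arbitrary $k$, $K$ and $Y$:

$$
f_0-k\big(\omega f_1+(1-\omega)f_2\big)
=\|a\|^2-(k-1)a^{\mathrm T}b+k\,b^{\mathrm T}C(\omega)b-\|Ka-\Delta b\|_Y^2 . \tag{12}
$$

Take $k$ from (10), $K=G_\omega-\Delta$ and $Y=\frac14(R_\omega+\varepsilon I)^{-1}$ with $\varepsilon>0$. All matrices are diagonal, so the right-hand side is a sum over the coordinates. If $\delta_j=0$, the $j$-th term is $a_j^2$. If $\delta_j\ne0$, it is at least

$$
a_j^2-(k-1)a_jb_j+kc_jb_j^2-kc_j\Big(\frac{\theta a_j}{c_j}-b_j\Big)^2
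=\Big(1-\frac c{c_j}\Big)a_j^2\ge0,
$$

where $2k\theta=k-1$ and $k\theta^2=c$ were used. Thus, (12) is non-negative and $R_\omega+\varepsilon I$ passes the test of the Lemma. The limit $\varepsilon\to0$ gives (4), q.e.d.

### D. Lower Bounds

For non-singular $\Delta$, let $J=\operatorname{diag}(\operatorname{sgn}\delta_j)$. This reflection separates the coordinates in which the second estimate is better from those in which the first one is. For $R>0$, define

$$
\bar R=2\big(R^{-1}+JR^{-1}J\big)^{-1}. \tag{13}
$$

**Theorem 3.** *Under (1), let $R$ be an excess bound of an arbitrary weight.*

*(i) If $\Delta$ is singular, then $R\ge R_\omega$ for some $\omega\in\Omega$.*

*(ii) If $\Delta$ is non-singular, then $R>0$ and $\bar R\ge R_\omega$ for some $\omega\in\Omega$.*

Both parts end with a limit, which is justified first. The matrix $R_\omega$ is continuous on $\Omega$. If $\omega$ approaches a point outside $\Omega$, some $c_j$ with $\delta_j\neq0$ tends to zero, $k$ tends to one and $R_\omega$ grows without bound. Hence, the sets $\{\omega\in\Omega\mid R_\omega\le M\}$ are compact for all $M$. It therefore suffices to prove (i) for $R+\varepsilon I$ with each $\varepsilon>0$, and the inequality in (ii) for $\bar R/\gamma$ with each $\gamma\in(0,1)$.

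*Singular case.* Let $Y=\frac14(R+\varepsilon I)^{-1}$ and let $b_0$ be a unit vector with $\Delta b_0=0$. Then also $C_ib_0=0$. For an arbitrary $b$, put $\beta=\max_ib^{\mathrm T}C_ib$. For $s>0$, take $a=sb_0$ and $b'=b+tb_0$, where $t$ is chosen so that $a^{\mathrm T}b'=\beta$. The pair $(a,b')$ fulfils $f_1,f_2\ge0$, so the Lemma gives

$$
\|sKb_0-\Delta b\|_Y^2\le s^2+\beta .
$$

The limit $s\to0$ yields $b^{\mathrm T}\Delta Y\Delta b\le\max_ib^{\mathrm T}C_ib$ for all $b$. By Yuan's lemma, $\Delta Y\Delta\le C(\omega)$ for some $\omega\in[0,1]$. The diagonal elements show that $\omega\in\Omega$. Since $k=1$, equivalence (3) gives $R_\omega\le R+\varepsilon I$, which proves (i).

*Non-singular case, positivity.* Clearly $R\ge0$. If $Ru=0$, then (6) gives $DG^{\mathrm T}u=\Delta u$ both for $D=I$ and for $D=(1-\varepsilon)I$ with small $\varepsilon>0$. Hence $\Delta u=0$ and $u=0$. The pair $(K,Y)$ is thus defined, and it passes the test.

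*Averaging.* Since $J$ commutes with $\Delta$ and $C_i$, the pair $(K',Y')=(JKJ,JYJ)$ passes the test as well. Put

$$
\bar Y=\tfrac12(Y+Y')=(4\bar R)^{-1},\qquad \bar K=\tfrac12\bar Y^{-1}(YK+Y'K').
$$

Both matrices commute with $J$. The vectors $v=Ka-\Delta b$, $v'=K'a-\Delta b$ and $\bar v=\bar Ka-\Delta b$ fulfil $2\bar Y\bar v=Yv+Y'v'$. Therefore

$$
\|v\|_Y^2+\|v'\|_{Y'}^2-2\|\bar v\|_{\bar Y}^2=\|v-\bar v\|_Y^2+\|v'-\bar v\|_{Y'}^2\ge0,
$$

and $(\bar K,\bar Y)$ passes the test. For $b=0$, the test gives $\|\bar Ka\|_{\bar Y}\le\|a\|$.

From now on, let $f_0$ be formed with $(\bar K,\gamma\bar Y)$. It is non-negative whenever $f_1,f_2\ge0$, and

$$
f_0(a,0)\ge(1-\gamma)\|a\|^2. \tag{14}
$$

*Convexity.* Split the coordinates into two groups by the sign of $\delta_j$, and omit an empty group. All matrices in the three forms commute with $J$, so $f_l=f_l^+(a_+,b_+)+f_l^-(a_-,b_-)$ for $l=0,1,2$. Moreover,

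$$
f_1-f_2=\sum_j\frac{2\delta_j}{1-\delta_j^2}\,b_j^2 ,
$$

so $\pm(f_1^\pm-f_2^\pm)$ is a positive definite form of $b_\pm$. Add an auxiliary scalar variable $\eta_\pm$ to each group. By (14) and the Schur complement, the form

$$
f_0^\pm+\eta_\pm^2\pm t\,(f_1^\pm-f_2^\pm)
$$

is positive definite in $(a_\pm,b_\pm,\eta_\pm)$ for large $t$.

Each group now has at least three variables. By Polyak's theorem, the joint range of $(f_0^\pm+\eta_\pm^2,f_1^\pm,f_2^\pm)$ is a convex cone. The sum of these cones,

$$
\mathcal S=\{(f_0+s,f_1,f_2)\mid a,b\in\mathbb R^n,\ s\ge0\},
$$

is therefore a convex cone too.

*Multipliers.* The cone $\mathcal S$ does not meet the open convex cone $\{t_0<0,\ t_1>0,\ t_2>0\}$. Separation provides $\mu_0,\mu_1,\mu_2\ge0$, not all zero, such that $\mu_0f_0\ge\mu_1f_1+\mu_2f_2$ everywhere. Both $f_1$ and $f_2$ are positive for $b\ne0$ and $a=tb$ with large $t$, so $\mu_0>0$. After division by $\mu_0$, identity (12) shows that there are $k'\ge0$ and $\omega\in[0,1]$ with

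$$
\gamma\|\bar Ka-\Delta b\|_{\bar Y}^2\le\|a\|^2-(k'-1)a^{\mathrm T}b+k'\,b^{\mathrm T}C(\omega)b
\quad\text{for all }a,b. \tag{15}
$$

The choice $a=0$ gives $\gamma\Delta\bar Y\Delta\le k'C(\omega)$. Hence $C(\omega)>0$ and $\omega\in\Omega$. The choice $a=\frac12(k'-1)b$ gives $(k'-1)^2\le4k'c$, so $k'\le k$. Thus $\gamma\Delta\bar Y\Delta\le kC(\omega)$, which is equivalent to $R_\omega\le\bar R/\gamma$ by (3), q.e.d.

### E. Linear Fusion

The matrix (13) is the harmonic mean of $R$ and $JRJ$. It fulfils

$$
\bar R\le2R,\qquad \bar R\le\tfrac12(R+JRJ),\qquad \det\bar R\le\det R .
$$

The first relation follows from $\bar Y\ge\frac12Y$, the second from the convexity of the matrix inverse, and the third from the concavity of $\log\det$. Theorems 2 and 3 thus have the following consequences under (1).

1. **Determinant.** The least determinant of an excess bound, over all weights, is attained in the family (11). The same holds for $\operatorname{tr}(QR)$ with $Q>0$ commuting with $J$, for example with $Q=P_i^{-1}$ or $Q=\Sigma^{-1}$. As in CI, only a scalar search is needed.

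2. **Coordinate-free rules.** The reflection $J$ leaves $P_1$ and $P_2$ unchanged, so such a rule has $R=JRJ=\bar R$. Together with part (i), every excess bound produced by a coordinate-free rule is greater than or equal to some $R_\omega$.

3. **Arbitrary rules.** For every excess bound $R$ of every weight, there is $\omega\in\Omega$ with $R_\omega\le2R$.

4. **Comparable matrices.** If $P_1\ge P_2$, then either $J=I$ or part (i) applies. The choice $\omega=0$ maximises all $c_j$, and hence $k$. Therefore, $R_0$ is the least excess bound in the Loewner order. For $P_2\ge P_1$, the least bound is $R_1$.

5. **Singular difference.** If $\Delta$ is singular, then $G_\omega=\Delta$ for all $\omega\in\Omega$. The weight that ignores the correlation is then optimal for every increasing criterion of the excess bound.

For non-singular $\Delta$, the rule has a simple meaning. In the canonical coordinates, $C(\omega)^{-1}=(I-2B_\omega)^{-1}-I$. Hence, in arbitrary coordinates,

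$$
\begin{aligned}
G_\omega&=(1-\theta)\,\Delta\Sigma^{-1}+\theta\,\Delta(\Sigma-2B_\omega)^{-1},\\
R_\omega&=\frac1{4k}\,\Delta\big((\Sigma-2B_\omega)^{-1}-\Sigma^{-1}\big)\Delta .
\end{aligned} \tag{16}
$$

The weight is a convex combination of the ideal weight for $X=0$ and the weight obtained by formally substituting $X=B_\omega$. The latter subtracts an upper bound of the common noise from both covariances, much as ICI subtracts an upper bound of the common information.

The gain over no knowledge is visible for $\omega=\frac12$. Let

$$
N=(P_1^{-1}+P_2^{-1})^{-1},\qquad \kappa=\frac{1-\min_j|\delta_j|}{1+\min_j|\delta_j|}\le1 .
$$

For this $\omega$, equations (9) and (10) give $k=1/\kappa$. Since $N=\frac14(I-\Delta^2)$ in the canonical coordinates, it holds

$$
R_{1/2}\le\kappa N<\kappa B_{\omega'}\qquad\text{for all }\omega'\in[0,1]. \tag{17}
$$

The first relation is an equality for non-singular $\Delta$. For incomparable $P_1,P_2$, Theorem 1 shows that this single matrix lies strictly below every excess bound available with no knowledge. The factor $\kappa$ tends to zero as all $|\delta_j|$ tend to one.

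The total error remains controlled. From $P_F^\star\le B_{1/2}=2N$, the same weight guarantees

$$
P_F\le\big(1+\tfrac\kappa2\big)B_{1/2}. \tag{18}
$$

## IV. Illustration

Section IV-A compares the new rule with CI. Section IV-B shows that $\bar R$ cannot be replaced by $R$ in Theorem 3(ii).

### A. Comparison with Covariance Intersection

For scalars $P_1>P_2$ and $\delta=(P_1-P_2)/(P_1+P_2)$, the optimal rule is

$$
W=\tfrac12\big[1-\sqrt\delta,\ 1+\sqrt\delta\,\big],\qquad
R_0=\tfrac14(P_1-P_2)\big(1-\sqrt\delta\big)^2 .
$$

It balances the excess at the two ends of the interval $0\le X\le P_2$, in the same way as the scalar solutions in [9]. CI with the optimal parameter selects the second estimate. For $X=0$, its excess is $\frac14(P_1+P_2)(1-\delta)^2$, which exceeds $R_0$ by an unbounded factor as $\delta\to0$.

The example of [8] is

$$
P_1=\begin{bmatrix}9&3\\3&4\end{bmatrix},\qquad
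P_2=\begin{bmatrix}4&-3\\-3&9\end{bmatrix}.
$$

Here $\Sigma=13I$, $N=\frac{27}{13}I$ and $\delta_{1,2}=\pm\delta$ with $\delta=\sqrt{61}/13$. The determinants of both $B_\omega$ and $R_\omega$ are minimal for $\omega=\frac12$. The new weight is given by $G=\Delta/\sqrt{61}$ in the original coordinates. It takes each canonical coordinate from the better estimate, as Ellipsoidal Intersection does [14]. The coincidence is due to $|\delta_1|=|\delta_2|$.

| Knowledge | Weight | Bound of $P_F$ | Excess $P_F-P_F^\star$ |
|---|---|---|---|
| none | CI | $4.154\,I$ | determinant-optimal bound $4.154\,I$ |
| common noise | CI | $4.154\,I$ | an eigenvalue reaches $1.327$ |
| common noise | (11) | $4.672\,I$ | determinant-optimal bound $0.518\,I$ |

The value in the second row is $\frac{13}4(1-\delta^2)^2$. It is obtained from (6) with $G=\Delta$ and $2X=\frac12(1-\delta^2)[1,1]^{\mathrm T}[1,1]$ in the canonical coordinates.

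The common noise assumption thus reduces the optimal excess bound eightfold. The new weight reduces the worst excess of the CI weight more than 2.5 times, while its bound (18) of the total error is larger by about 12.5 %.

### B. Bounds outside the Family

Let $\delta=0.1$ and

$$
P_{1,2}=\frac12\begin{bmatrix}1&\pm\delta\\\pm\delta&1\end{bmatrix},\qquad u=\begin{bmatrix}4\\5\end{bmatrix},
$$

so that $\Sigma=I$. Choose any $G$ with $g=G^{\mathrm T}u=[3,0]^{\mathrm T}$, and put $h=\Delta u=\delta[5,4]^{\mathrm T}$ and $Z=2X$. By (6),

$$
\rho(Z)=4u^{\mathrm T}(P_F-P_F^\star)u
=g^{\mathrm T}(I-Z)g-2g^{\mathrm T}h+\max_y\big(2h^{\mathrm T}y-y^{\mathrm T}(I-Z)y\big).
$$

For the maximising $y$, replace $Z$ by $Zyy^{\mathrm T}Z/(y^{\mathrm T}Zy)\le Z$, or by zero if $Zy=0$. This does not decrease $\rho$. Since $\rho$ is convex, it suffices to consider $Z=0$ and $Z=zz^{\mathrm T}$ on the boundary of admissibility,

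$$
\|z\|^2+2\delta|z_1z_2|=1-\delta^2 .
$$

Put $\tau=\|z\|^2+2|z_1z_2|/\delta$. Then $\tau\ge1-\delta^2$ and $(1-\delta^2)(1-\|z\|^2)=\delta^2\tau$. Together with $(5z_1+4z_2)^2\le9z_1^2+16\tau$, this gives

$$
\rho(zz^{\mathrm T})=\|g-h\|^2-9z_1^2+(1-\delta^2)\frac{(5z_1+4z_2)^2}{\tau}
\le6.41+16\cdot0.99=22.25 .
$$

Also $\rho(0)=6.41$. The excess matrices form a bounded set. Hence, this weight has an excess bound $R$ with $4u^{\mathrm T}Ru=22.3$, provided that $R$ is taken large enough in the direction orthogonal to $u$.

For the family (11), put $s^2=1-|2\omega-1|/\delta$ with $s\in(0,1]$. Then $c=\delta^2s^2/0.99$ and $k\le e^{2\sqrt c}\le e^{0.202s}$. The squared canonical components of $u$ are $40.5$ and $0.5$, so

$$
4u^{\mathrm T}R_\omega u\ge\varphi(s)=0.99\,e^{-0.202s}\Big(\frac{40.5}{2-s^2}+\frac{0.5}{s^2}\Big).
$$

The function $\log\varphi$ is convex, $\varphi(\frac12)>22.49$ and $|(\log\varphi)'(\frac12)|<0.01$. Therefore $\varphi(s)>22.49\,e^{-0.005}>22.3$ on $(0,1]$, and no $R_\omega$ fulfils $R_\omega\le R$.

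## V. Summary

Upper bounds of the excess over the ideal fusion have been studied for unbiased linear fusion of two full-state estimates with exactly known error matrices. For incomparable matrices and no knowledge of correlation, the best excess bounds are the CI bounds. The common noise assumption, which does not improve the best bound of the total error, improves these excess bounds strictly and by an unbounded factor.

The proposed rules have a closed form. The family is optimal for the determinant and among coordinate-free rules. It is optimal for every increasing criterion if $P_1-P_2$ is semi-definite or singular. In the remaining cases, it comes within a factor of two of every excess bound. The best universal factor is greater than one, and its exact value has not been determined.
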